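\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y_{\mathrm d}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{How many transformed modes does a controlled trajectory need?\\
Near-sharp worst-case bounds for unitary groups}
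\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transformed proper orthogonal decomposition (tPOD) can help in optimal control only if controlled trajectories are captured by few transformed modes. We bound the number of modes from above and below, in the worst case over $L^2$-bounded controls, when the modes may be adapted to each trajectory. The system is linear, it has finitely many mildly regular actuators, and its free evolution belongs to a commutative unitary transformation group.
Let $g_n^2$ be $T/n$ times the $n$th eigenvalue of the controllability Gramian for the horizon $T/n$. One frame that follows a sawtooth path attains the error $g_n$ with $2n$ modes. Conversely, if $r$ modes in $K$ frames have worst-case error below $\eps$, then $g_n\le100\eps$ for some $n=O(r+K\log(1/\eps))$. For periodic groups the converse allows all measurable paths and arbitrarily large amplitudes. For other groups these must be bounded polynomially in $1/\eps$.
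For 1D periodic advection with piecewise smooth actuators whose lowest discontinuous derivative has order $s-1$, the worst-case error has exact order $r^{-s-1/2}$ in the co-moving frame and $r^{-2s-1/2}$ along the sawtooth. No choice of frames and paths gains more than a further factor of order $(\log r)^s$.
For linearly independent actuators in the domain of the generator we obtain corresponding bounds for optimal trajectories. We also give a basis refinement scheme of dimension $O(n)$ which, for each regularization parameter and all large $n$, converges linearly to within $O(g_n)$ of the optimal control.
\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 41A46, 49M41, 35L02, 93B11}

\section{Introduction}

We ask how far the trajectories of a linear control system
\begin{equation}\label{eq:state}
 \dot y(t)=\cA y(t)+\cB u(t),\quad t\in(0,T],\qquad y(0)=y_0,
\end{equation}
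can be compressed by modes that move in time. Here $\cA$ generates a unitary group $\cS$ on a Hilbert space $H$, and $\cB u=\sum_{k=1}^m b_ku_k$ for $u\in U=\R^m$, with actuators $b_k\in H$. The question arises when reduced-order models (ROMs) are used to minimize
\begin{equation}\label{eq:cost}
 \mathcal J(y,u)=\frac12\int_0^T\|y(t)-\yd(t)\|_H^2\dd t+\frac\mu2\int_0^T\|u(t)\|_U^2\dd t,
\end{equation}
where $\mu>0$ and $\yd\in L^2(0,T;H)$. Our main example is the advection equation
\begin{equation}\label{eq:adv}
 \partial_ty(t,x)+\partial_xy(t,x)=\sum_{k=1}^mb_k(x)u_k(t),\qquad x\in\R/2\pi\Z .
\end{equation}
We write $y(u)$ for the mild solution of \eqref{eq:state}. Its adjoint state solves
\begin{equation}\label{eq:adj}
 -\dot\lambda=\cA^*\lambda+y-\yd,\qquad\lambda(T)=0 .
\end{equation}
There is a unique optimal pair $(\bar y,\bar u)$, and it is characterized by $\mu\bar u+\cB^*\lambda=0$, see \cite{HPUU}.

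Linear reduced spaces are well understood. Their best possible error is a Kolmogorov width, which for stable linear input-output systems is a Hankel singular value \cite{UG}. For transport and wave problems the widths decay slowly \cite{GU}. The shifted and the transformed proper orthogonal decomposition \cite{RSSM,BSU,Krah} address this by letting groups of modes, called frames, travel along paths. We refer to \cite{HPU} for a survey of such methods.

Breiten, Burela and Schulze \cite{BBS} apply tPOD to \eqref{eq:state}--\eqref{eq:cost} and prove that their nonlinear ROM is well posed for small controls. They point out that the method depends on a fast decay of the singular values of the transformed snapshots. They establish this decay when $\spn\{b_1,\dots,b_m\}$ is $\cA$-invariant, in which case $m+1$ co-moving modes are exact \cite[Proposition~2.1]{BBS}. For \eqref{eq:adv} this requires trigonometric polynomials and excludes every localized actuator. Their algorithm keeps the co-moving path and recomputes the modes from the current trajectory. They expect better paths to give smaller models, and they leave open both the choice of these paths (see also \cite[Section~5]{BBS2}) and the analysis of the basis refinement.

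The usual benchmarks for nonlinear approximation do not settle how many modes are needed here. Manifold widths \cite{DHM} and the entropy bounds of Rim and Welper \cite{RW} count finitely many stored numbers, whereas a single mode adapted to the trajectory can store the entire control. Rim, Peherstorfer and Mandli \cite{RPM} define widths for transported subspaces and give examples with fast decay, but not a characterization for control systems. We show that the number of modes is governed by the controllability Gramian for a short horizon. Expansions of such eigenvalues with fixed index are given in \cite{TZ}. In our results the index grows while the horizon shrinks.

Under Assumption~\ref{as} below, we prove the following.
\begin{itemize}
\item One frame along the sawtooth path $t\bmod(T/n)$ approximates every trajectory with $2n$ modes and error at most $g_n\|u\|$, where $g_n$ is defined in \eqref{eq:g} (Theorem~\ref{thm:upper}).
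\item This is nearly optimal in the worst case. Any accuracy $\eps$ that $r$ modes in $K$ frames attain for all controls is attained, up to a factor $100$, by one sawtooth frame with $O(r+K\log(1/\eps))$ modes (Theorem~\ref{thm:lower}). For periodic groups nothing is assumed about the size of paths and amplitudes. Otherwise we need polynomial bounds on them, and these cannot simply be dropped.
\item For linearly independent $b_k\in\mathcal D(\cA)$ and every $\mu>0$, optimal trajectories obey the same bounds with $(I-\cA)^{-1}\cB$ in place of $\cB$ and one additional frame (Theorem~\ref{thm:opt}).
\item A basis refinement scheme of fixed dimension $O(n)$ converges linearly to within $O(g_n)$ of $\bar u$, for every $\mu>0$ and all large $n$ (Theorem~\ref{thm:refine}). Its ROM uses a prescribed path and is therefore different from the ROM in \cite{BBS}.
\item For \eqref{eq:adv} we obtain the exact orders in Table~\ref{tab} (Theorem~\ref{thm:adv}). Adapting the modes alone, or freeing the paths alone, does not improve the order of POD. Doing both more than doubles it.
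\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
modes & paths & worst-case error\\
\midrule
independent of $u$ & best choice, $K\le r/\log r$ & $r^{-s}$\\
adapted to $u$ & $z=0$ (POD) & $r^{-s}$\\
adapted to $u$ & $z=t$ (as in \cite{BBS}) & $r^{-s-1/2}$\\
adapted to $u$ & one sawtooth & $r^{-2s-1/2}$\\
adapted to $u$ & best choice, $K\le r/\log r$ & $r^{-2s-1/2}$\\
adapted to $u$ & best choice, $K=r$ & $r^{-2s-1/2}(\log r)^{-s+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Order of the error with $r$ modes in $K$ frames for \eqref{eq:adv} with $y_0=0$, $\|u\|\le1$ and actuators of order $s$ (Section~\ref{sec:adv}). Indicator functions of intervals have $s=1$, and hat functions have $s=2$.}
\label{tab}
\end{table}

Section~\ref{sec:mor} contains the general upper and lower bounds. Section~\ref{sec:oc} treats the optimal control problem, Section~\ref{sec:adv} the advection equation, and Section~\ref{sec:end} lists what remains open.

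\subsection*{Notation}
For functions of time, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L^2$ over their interval of definition. The Euclidean norm of a vector or array is $|\cdot|$, and its maximum norm is $|\cdot|_\infty$. The orthogonal projection onto a subspace $V$ is $P_V$, and $e_k$ is the $k$th unit vector. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Model order reduction for controlled trajectories}\label{sec:mor}

\subsection{The tPOD ansatz and the short-time Gramian}

\begin{assumption}\label{as}
The space $H$ is real and separable, $y_0\in H$, and $\cT\colon\R^d\to\mathcal L(H)$ is a strongly continuous $d$-parameter unitary group. There is $v\in\R^d$ with $\cS(t)=\cT(vt)$. There are $\beta,\theta>0$ such that $\|\cT(z)\cB-\cB\|\le\beta|z|^\theta$ for all $z\in\R^d$.
\end{assumption}

We call $\cT$ \emph{periodic} if $\cT(2\pi e_k)=I$ for $k=1,\dots,d$. The unitary setting of \cite{BBS}, where $\cT=\cS$ and $b_k\in\mathcal D(\cA)$, satisfies Assumption~\ref{as} with $d=\theta=1$. Advection with any constant velocity on a $d$-dimensional torus gives a periodic example, in which $\cT$ consists of all translations and the $b_k$ have some positive Sobolev regularity.

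Let $\Sigma_{r,K}$ be the set of all tPOD expansions with $r$ modes in at most $K$ frames,
\begin{equation}\label{eq:ansatz}
 Y(t)=\sum_{i=1}^r\alpha_i(t)\,\cT\big(z_{\kappa(i)}(t)\big)\phi_i .
\end{equation}
The modes $\phi_i\in H$ have norm one, the amplitudes $\alpha_i$ lie in $L^2(0,T)$, the paths $z_k\colon[0,T]\to\R^d$ are measurable, and $\kappa\colon\{1,\dots,r\}\to\{1,\dots,K\}$ assigns modes to frames. The subset $\Sigma^\Lambda_{r,K}$ is defined by the additional bounds $|z_k(t)|_\infty\le\Lambda$ and $\sum_i\|\alpha_i\|^2\le\Lambda^2$. We study
\[
 E_{r,K}:=\sup_{\|u\|\le1}\dist\big(y(u),\Sigma_{r,K}\big),\qquad
 E^\Lambda_{r,K}:=\sup_{\|u\|\le1}\dist\big(y(u),\Sigma^\Lambda_{r,K}\big).
\]
All parts of \eqref{eq:ansatz} are chosen after $u$. Lower bounds therefore apply to every way of refining the basis, updating the paths and computing the amplitudes.

For $h>0$ define
\[
 \Phi_h\colon L^2(0,h;U)\to H,\qquad\Phi_hf:=\int_0^h\cS(-t)\cB f(t)\dd t ,
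\]
and let $\sigma_1(h)\ge\sigma_2(h)\ge\dots\ge0$ be its singular values. Their squares are the eigenvalues of the controllability Gramian
\[
 \int_0^h\cS(t)\cB\cB^*\cS(t)^*\dd t=\cS(h)\Phi_h\Phi_h^*\cS(h)^* .
\]
Each $\sigma_n(h)$ is nondecreasing in $h$, and $\sum_n\sigma_n(h)^2=h\sum_k\|b_k\|^2$. Hence
\begin{equation}\label{eq:g}
 g_n:=\sqrt{T/n}\;\sigma_n(T/n)
\end{equation}
is nonincreasing and tends to zero.

\subsection{Upper bound: a sawtooth path}\label{ssec:upper}

Given integers $M\ge1$ and $L\ge0$, put
\[
 h:=T/M,\qquad t_j:=jh,\qquad\zeta(t):=t-t_j\quad\text{for }t\in[t_j,t_{j+1}).
\]
Let $\Psi_L$ be spanned by the first $L$ left singular vectors of $\Phi_h$, or by all of them if the rank is smaller. This space does not depend on the control.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold and $y=y(u)$. If a finite-dimensional space $V$ contains $\Psi_L$ and $y(t_0),\dots,y(t_{M-1})$, then
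\begin{equation}\label{eq:upper}
 \|y-\cS(\zeta)P_V\cS(-\zeta)y\|\le\sqrt h\,\sigma_{L+1}(h)\,\|u\| .
\end{equation}
In particular, $E_{2n,1}\le E^\Lambda_{2n,1}\le g_n$ for all $n$ and all $\Lambda\ge|v|T+\sqrt T\|y_0\|+T\|\cB\|$.
\end{theorem}

\begin{proof}
For $t\in[t_j,t_{j+1})$, variation of constants gives
\begin{equation}\label{eq:split}
 \cS(-\zeta(t))y(t)=y(t_j)+\Phi_h\big(1_{[0,\zeta(t)]}\,u(t_j+\cdot)\big).
\end{equation}
The first term lies in $V$, and $\|(I-P_V)\Phi_h\|\le\sigma_{L+1}(h)$. The error at time $t$ is thus at most $\sigma_{L+1}(h)\|u\|_{L^2(t_j,t_{j+1})}$. Squaring and integrating proves \eqref{eq:upper}. For the last claim take $M=n$, $L=n-1$, the path $v\zeta$ and an orthonormal basis of the smallest admissible $V$. Then $\sum_i\|\alpha_i\|^2\le\|y\|^2\le\Lambda^2$.
\end{proof}

With $M=1$ and $L=m$ we recover the unitary case of \cite[Proposition~2.1]{BBS}. In general, the co-moving frame would use a separate copy $\cS(-t_j)\Psi_L$ on each time interval, and hence $M(L+1)$ modes. Resetting the path lets all intervals share one copy, so that $M+L$ modes suffice. This is the familiar saving of baby-step giant-step methods.

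\begin{remark}
The jumps of the path can be traded for a second frame. Indeed, $y(t)=\cS(t)[\cS(-t_j)y(t_j)]+\cS(h)\Phi_hf$, where $f(\tau)=u(t-h+\tau)$ for $\tau\ge h-\zeta(t)$ and $f(\tau)=0$ otherwise. So $M$ co-moving modes and $L$ modes at rest also achieve the bound \eqref{eq:upper}.
\end{remark}

\subsection{Lower bound: arbitrary frames and paths}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as} hold. There is a constant $C$, depending only on $d$, $T$, $\beta$, $\theta$ and $\sum_k\|b_k\|^2$, with the following property. Let $r,K\ge1$ and $0<\eps\le1/2$, and suppose that one of the following holds:
\begin{itemize}
\item[\textup{(P)}] $\cT$ is periodic and $E_{r,K}<\eps$. In this case put $\Lambda:=1$.
\item[\textup{(B)}] $\Lambda\ge1$ and $E^\Lambda_{r,K}<\eps$.
\end{itemize}
Then
\begin{equation}\label{eq:lower}
 \sqrt h\,\sigma_L(h)\le100\,\eps\qquad\text{whenever}\quad h\le\frac T{Cr},\quad L\ge C\Big(r+K\log\frac\Lambda\eps\Big).
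\end{equation}
In particular, $E_{2n,1}\le g_n\le100\eps$ for $n=\lceil C(r+K\log(\Lambda/\eps))\rceil$.

If the accuracy in \textup{(P)} or \textup{(B)} is attained with $\phi_1,\dots,\phi_r$ and $\kappa$ independent of $u$, then \eqref{eq:lower} holds for all $h\le T/3$. The bounds on $\sigma_L(h)$ remain true if the initial value is allowed to depend on $u$.
\end{theorem}

The proof writes $ML$ independent signs into the control. It then shows that they can be read off approximately from the amplitudes and paths at $M+1$ times and from only $O(L)$ spectral values of each mode. Counting these data finishes the argument. Counting arguments of this type go back to Warren \cite{Warren}, and Maiorov \cite{Maiorov} used them for ridge functions. We count with the rank argument of Alon \cite{Alon}, and we sample with the Christoffel density known from weighted least squares \cite{CM}.

\begin{proof}
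By the spectral theorem for unitary representations of $\R^d$, see \cite[Chapters~1 and~4]{Folland}, we may identify the complexification of $H$ with a space $L^2(\Omega,\nu)$ on which $\cT(z)$ is multiplication by $e^{\mathrm iz\cdot\omega}$, for a measurable $\omega\colon\Omega\to\R^d$. In case (P) we may assume that $\omega$ takes values in $\Z^d$.

Let $\Pi$ be multiplication by the indicator function of $\{|\omega|_\infty\le W\}$. If $|\omega_k|>W$, then the mean of $|e^{\mathrm it\omega_k}-1|^2$ over $0<t<2/W$ is at least $1$. Assumption~\ref{as} therefore gives $\|(I-\Pi)\cB\|\le\sqrt d\,\beta(2/W)^\theta$. We fix an integer $1\le W\le C\eps^{-1/\theta}$ such that
\begin{equation}\label{eq:W}
 \|(I-\Pi)\cB\|\le\eps/T .
\end{equation}

In this proof we set $M:=2^{20}r$ and $h:=T/(2M+1)$. Let $L\ge r$, $N:=ML$ and $\sigma:=\sigma_L(h)$, and suppose that
\begin{equation}\label{eq:contra}
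 \sqrt h\,\sigma>100\eps .
\end{equation}
By monotonicity in $h$, it suffices to deduce $L\le C(r+K\log(\Lambda/\eps))$. Since $L\sigma^2\le h\sum_k\|b_k\|^2$, we already know that
\begin{equation}\label{eq:N}
 r\le N\le T^2\eps^{-2}\sum\nolimits_k\|b_k\|^2 .
\end{equation}

\emph{Step 1: controls.} Choose orthonormal systems $(f_a)_{a\le L}$ and $(\psi_a)_{a\le L}$ with $\Phi_hf_a=\sigma_a(h)\psi_a$. For a sign array $\xi\in\{\pm1\}^{M\times L}$ and $j=1,\dots,M$ put
\[
 u_j:=\frac\sigma{\sqrt N}\sum_{a=1}^L\frac{\xi_{ja}}{\sigma_a(h)}f_a,\qquad
 w_j:=\frac{\sqrt N}\sigma\Phi_hu_j=\sum_{a=1}^L\xi_{ja}\psi_a .
\]
Let $u^\xi(t):=u_j(t-(2j-1)h)$ on $((2j-1)h,2jh)$, and $u^\xi:=0$ outside these intervals. Then $\|u^\xi\|\le1$. Denote the state by $y^\xi$, and fix an expansion \eqref{eq:ansatz} with error at most $\eps$.

We apply $\Pi$ to this expansion. In case (B) we also round each coordinate of each path towards zero to a multiple of $\delta:=\eps/(dW\Lambda\sqrt r)$. The rounding changes the projected expansion by at most $dW\delta\sum_i\|\alpha_i\|\le\eps$. In both cases the resulting function $Y^\xi$ satisfies
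\begin{equation}\label{eq:Yxi}
 \|\Pi y^\xi-Y^\xi\|\le2\eps .
\end{equation}
We fix everywhere defined representatives of the $\psi_a$ and of the finitely many modes, amplitudes and paths.

\emph{Step 2: sampling in time.} Let $\tau$ be uniformly distributed on $(0,h)$, and put $\tau_j:=\tau+2jh$ for $j=0,\dots,M$. For a function $f$ of time define
\[
 \Delta_jf:=\frac{\sqrt N}\sigma\big(\cS(-\tau-h)f(\tau_j)-\cS(h-\tau)f(\tau_{j-1})\big),\qquad j=1,\dots,M.
\]
Variation of constants gives $y^\xi(\tau_j)-\cS(2h)y^\xi(\tau_{j-1})=\cS(\tau+h)\Phi_hu_j$. Thus $\Delta_jy^\xi=w_j$, whatever the initial value is. The times $\tau_j$ range over disjoint intervals of length $h$, so
\[
 \mathbb E\sum_j\|\Delta_jf\|^2\le\frac{4N}{h\sigma^2}\|f\|^2 .
\]
By \eqref{eq:W} we have $\|(I-\Pi)\Phi_h\|\le\eps/\sqrt h$, and hence $\sum_j\|(I-\Pi)w_j\|^2\le N\eps^2/(h\sigma^2)$. For $\tilde w_j:=\Delta_jY^\xi$, these estimates together with \eqref{eq:Yxi} and \eqref{eq:contra} yield
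\begin{equation}\label{eq:time}
 \Big(\mathbb E\sum_j\|\tilde w_j-w_j\|^2\Big)^{1/2}\le\frac{5\eps}{\sqrt h\,\sigma}\sqrt N\le\frac{\sqrt N}{20}.
\end{equation}

\emph{Step 3: sampling the spectrum.} Let $p:=L^{-1}\sum_a|\psi_a|^2$ and $q:=2^{10}L$. Draw $x_1,\dots,x_q$ from the probability measure $p\dd\nu$, independently of each other and of $\tau$. The same sample is used for every $\xi$. Put
\begin{equation}\label{eq:X}
 X^\xi_{ja}:=\frac1q\sum_{k=1}^q\frac{\tilde w_j(x_k)\,\overline{\psi_a(x_k)}}{p(x_k)} .
\end{equation}
Given $\tau$, this random variable has mean $\langle\tilde w_j,\psi_a\rangle$. The sum over $a$ of the conditional variances is at most
\[
 \frac1q\int_{\{p>0\}}|\tilde w_j|^2\,\frac{\sum_a|\psi_a|^2}p\dd\nu\le2^{-10}\|\tilde w_j\|^2 .
\]
We have $\xi_{ja}=\langle w_j,\psi_a\rangle$ and $\sum_j\|w_j\|^2=N$. Bessel's inequality and \eqref{eq:time} now give
\[
 \big(\mathbb E|X^\xi-\xi|^2\big)^{1/2}\le\Big(\frac1{20}+\frac1{32}\cdot\frac{21}{20}\Big)\sqrt N<\frac{\sqrt N}{12}.
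\]
By Markov's inequality, each $\xi$ satisfies
\begin{equation}\label{eq:good}
 |X^\xi-\xi|\le\sqrt N/8
\end{equation}
with probability at least $1/2$.

\emph{Step 4: many separated sign arrays.} Take a maximal set $\mathcal C$ of sign arrays such that $|\xi\cdot\xi'|\le N/4$ for distinct elements. By Hoeffding's inequality, each $\xi$ excludes at most a fraction $2e^{-N/32}$ of all arrays. Hence $\#\mathcal C\ge e^{N/32}/2$. By averaging, we can fix $\tau,x_1,\dots,x_q$ such that \eqref{eq:good} holds for at least half of $\mathcal C$.

After relabelling modes and frames, each map $\kappa$ satisfies $\kappa(1)=1$ and $\kappa(i+1)-\kappa(i)\in\{0,1\}$. There are at most $2^{r-1}$ such maps. We obtain a subset $\mathcal C'\subset\mathcal C$ on which \eqref{eq:good} holds and $\kappa$ is the same, with
\begin{equation}\label{eq:many}
 \#\mathcal C'\ge2^{-r-1}e^{N/32}.
\end{equation}
Consider the matrix
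\[
 \Gamma:=\big[(\xi'\cdot X^\xi/N)^N\big]_{\xi,\xi'\in\mathcal C'} .
\]
By \eqref{eq:good}, its diagonal entries have modulus at least $(7/8)^N$, and its other entries have modulus at most $(3/8)^N$. It has at most $2^N$ columns, so it is strictly diagonally dominant. Its rank is therefore $\#\mathcal C'$.

\emph{Step 5: counting.} By \eqref{eq:X}, each $X^\xi_{ja}$ is a linear combination, with coefficients independent of $\xi\in\mathcal C'$, of the products
\[
 \alpha_i(\tau_{j'})\,\phi_i(x_k)\,\exp\big(\mathrm i\,z_{\kappa(i)}(\tau_{j'})\cdot\omega(x_k)\big),\qquad|\omega(x_k)|_\infty\le W .
\]
These depend on $\xi$ through the $J:=r(M+1+q)$ numbers $\alpha_i(\tau_{j'})$, $\phi_i(x_k)$ and through at most $dK(M+1)$ path coordinates. As a function of $\xi$, each column of $\Gamma$ is thus a sum of monomials of degree $2N$ in the $J$ numbers, each multiplied by a function of the path coordinates.

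In case (P), these functions are trigonometric polynomials of degree at most $NW$ in each coordinate, and we put $Q:=2NW+1$. In case (B), each coordinate takes at most $Q:=2\Lambda/\delta+1$ values. In either case the functions lie in a fixed space of dimension at most $Q^{dK(M+1)}$, and \eqref{eq:N} gives $\log Q\le C\log(\Lambda/\eps)$. Consequently,
\[
 \#\mathcal C'=\operatorname{rank}\Gamma\le\binom{2N+J}{J}\,Q^{dK(M+1)} .
\]
The binomial theorem gives $\binom{2N+J}J\le(1+\frac1{128})^{2N}129^J\le e^{N/64+5J}$. Comparing with \eqref{eq:many}, we find
\begin{equation}\label{eq:count}
 ML/64\le2r+5J+2dKM\log Q .
\end{equation}
Our choice of $M$ ensures $5J\le10rM+5\cdot2^{10}rL\le10rM+ML/128$. Hence $L\le128(11r+2dK\log Q)$, which proves \eqref{eq:lower}. The statement about $E_{2n,1}$ follows from Theorem~\ref{thm:upper}.

If the modes and $\kappa$ do not depend on $u$, we repeat the proof with $M=1$ and $h=T/3$, without relabelling. The values $\phi_i(x_k)$ are now constants, so \eqref{eq:count} holds with $J=2r$. This again gives $L\le C(r+K\log Q)$.
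\end{proof}

\begin{remark}
Periodicity cannot be omitted in (P). Regard $\ell^2(\mathbb N;\mathbb C)$ as a real space. Let $\cS(z)=\cT(z)=\operatorname{diag}(e^{\mathrm i\omega_kz})$ with rationally independent $\omega_k\in[k,k+1]$, and take the single actuator $(k^{-2})_k$. Restricting the Gramian to $n$ frequencies with spacing about $Cn^2$ and using diagonal dominance shows that $g_n$ decays only algebraically. On the other hand, every trajectory satisfies $|y_k(t)|\le\phi_k$ for some $\phi\in\ell^2$, so $y_k(t)$ is the mean of two numbers of modulus $\phi_k$. By Kronecker's theorem, $\frac12(\cT(z_1)+\cT(z_2))\phi$ approximates $y$ arbitrarily well with suitable piecewise constant paths. Thus $E_{2,2}=0$.
\end{remark}

\section{Optimal control with transformed modes}\label{sec:oc}

\subsection{Approximation of optimal trajectories}

Optimal controls are more regular than arbitrary ones, so their trajectories may need fewer modes. To quantify this, fix $\mu>0$ and put
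\[
 E^{\mathrm{opt}}_{r,K}:=\sup\big\{\dist(\bar y,\Sigma_{r,K})\;:\;\|\yd-\cS(\cdot)y_0\|\le1\big\}.
\]
We define $E^{\mathrm{opt},\Lambda}_{r,K}$ in the same way. The operator $\tilde\cB:=(I-\cA)^{-1}\cB$ again satisfies Assumption~\ref{as}. We denote the associated quantities by $\tilde\sigma_n(h)$ and $\tilde g_n$.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as} hold, let $b_1,\dots,b_m\in\mathcal D(\cA)$ be linearly independent, and let $\mu>0$. There is a constant $C$, depending on $\mu$, $T$ and the system, such that
\[
 E^{\mathrm{opt}}_{2n+m,2}\le C\tilde g_n\qquad\text{for all }n .
\]
Conversely, let $0<\eps\le1/2$, and let \textup{(P)} or \textup{(B)} hold with $E^{\mathrm{opt}}$ in place of $E$. Then $\sqrt h\,\tilde\sigma_L(h)\le C\eps$ for all $h\le T/(Cr)$ and $L\ge C(r+K\log(\Lambda/\eps))$.
\end{theorem}

\begin{proof}
We have $\cA\tilde\cB+\cB=\tilde\cB$. For $u\in H^1(0,T;U)$, the function $x:=y(u)-\tilde\cB u$ is therefore a mild solution of
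\begin{equation}\label{eq:lift}
 \dot x=\cA x+\tilde\cB(u-\dot u).
\end{equation}
The term $\tilde\cB u$ consists of $m$ modes at rest.

Let $\|\yd-\cS(\cdot)y_0\|\le1$. Comparison with the zero control gives $\|\bar y-\yd\|\le1$. By \eqref{eq:adj}, we have $\|\lambda(t)\|\le\sqrt T$ and
\[
 \tfrac{\mathrm d}{\mathrm dt}\langle\lambda,b_k\rangle_H=-\langle\lambda,\cA b_k\rangle_H-\langle\bar y-\yd,b_k\rangle_H .
\]
Hence $\bar u=-\mu^{-1}\cB^*\lambda$ is bounded in $H^1(0,T;U)$, uniformly in $\yd$. Theorem~\ref{thm:upper}, applied to \eqref{eq:lift}, proves the upper bound.

For the converse, let $w\in L^2(0,T;U)$ and define
\[
 u(t):=\int_t^Te^{t-\tau}w(\tau)\dd\tau,\qquad
 \lambda:=-\mu\cB(\cB^*\cB)^{-1}u,\qquad
 \yd:=y(u)+\dot\lambda+\cA^*\lambda .
\]
This is well defined because $\mathcal D(\cA^*)=\mathcal D(\cA)$. We have $u-\dot u=w$, equation \eqref{eq:adj} holds, and $\mu u+\cB^*\lambda=0$. So $u$ is the optimal control for $\yd$. There is $c>0$ such that $\|w\|\le c$ implies $\|\yd-\cS(\cdot)y_0\|\le1$.

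For each such $w$, the solution $x$ of \eqref{eq:lift} is within $\eps$ of $\Sigma_{r+m,K+1}$, and of $\Sigma^{\Lambda+C}_{r+m,K+1}$ in case (B). We divide by $c$ and apply Theorem~\ref{thm:lower} to $\tilde\cB$, with an initial value that depends on $w$. This proves the claim if $\eps/c\le1/2$. For larger $\eps$ it follows from $\sqrt h\,\tilde\sigma_L(h)\le T\|\cB\|$.
\end{proof}

\subsection{A convergent basis refinement}

We now turn Theorem~\ref{thm:upper} into an optimization method. Updating the basis along the iterates is due to \cite{AH}, and the role of adjoint snapshots is analyzed in \cite{HV}. Kartmann and Volkwein \cite{KV} prove convergence of an adaptive POD method for parabolic problems with growing spaces. In the scheme below the dimension stays bounded.

We keep $M$, $L$, $h$, $t_j$ and $\zeta$ from Section~\ref{ssec:upper}. For a finite-dimensional space $V$ and a control $w$, Galerkin projection along the sawtooth gives $y_V(w):=\cS(\zeta)a$, where $a(t)\in V$ solves
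\begin{equation}\label{eq:rom}
 \dot a=P_V\cS(-\zeta)\cB w\ \text{ on }(t_j,t_{j+1}),\qquad
 a(0)=P_Vy_0,\qquad a(t_j)=P_V\cS(h)a(t_j^-)\ \text{ for }0<j<M.
\end{equation}
The reset is the one used in Lagrange--Galerkin methods \cite{Pir}. The model is linear and is solvable for every control.

Fix a finite-dimensional $\cS$-invariant space $F$, where $F=\{0\}$ is allowed, and put
\[
 \gamma:=T^2\|(I-P_F)\cB\|^2,\qquad\varrho:=\frac{2\gamma}{\mu+2\gamma}<1,\qquad\eta:=\sqrt h\,\sigma_{L+1}(h).
\]
Starting from any $u^0\in L^2(0,T;U)$, we repeat the following steps.
\begin{enumerate}
\item Solve \eqref{eq:state} and \eqref{eq:adj} for the control $u^k$ to obtain $y$ and $\lambda$.
\item Set $V:=F+\Psi_L+\spn\{y(t_j),\,\cS(-h)y(t_{j+1}),\,\lambda(t_j),\,\cS(-h)\lambda(t_{j+1}):0\le j<M\}$.
\item Let $u^{k+1}$ be the unique minimizer of $w\mapsto\mathcal J(y_V(w),w)+\frac\gamma2\|w-u^k\|^2$.
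\end{enumerate}
In every iteration, $\dim V\le\dim F+L+4M$.

\begin{theorem}\label{thm:refine}
Let Assumption~\ref{as} hold and $\mu>0$. The errors $\mathcal E_k:=\big(\|y(u^k)-\bar y\|^2+\mu\|u^k-\bar u\|^2\big)^{1/2}$ satisfy
\begin{equation}\label{eq:rec}
 \mathcal E_{k+1}\le\Big(\varrho+\frac\eta{\sqrt\mu}\Big)\mathcal E_k+\frac\eta{\sqrt\mu}\|\bar y-\yd\| .
\end{equation}
In particular, if $M=L=n$ and $g_n\le(1-\varrho)\sqrt\mu/2$, then
\[
 \mathcal E_k\le\Big(\frac{1+\varrho}2\Big)^k\mathcal E_0+\frac{2\|\bar y-\yd\|}{(1-\varrho)\sqrt\mu}\,g_n .
\]
\end{theorem}

\begin{proof}
Write $u=u^k$, $P=P_V$ and $f=y-\yd$. A tilde denotes multiplication by $\cS(-\zeta)$. Let $\cG$ and $\cG_V$ be the linear parts of $w\mapsto y(w)$ and $w\mapsto y_V(w)$. Define
\[
 (\cR w)(t):=\cS(\zeta(t))(I-P)\int_{t_j}^t\cS(t_j-\tau)\cB w(\tau)\dd\tau,\qquad t\in[t_j,t_{j+1}).
\]
The proof of Theorem~\ref{thm:upper} shows $\|\cR\|\le\eta$. Moreover $\cG_V^*\cR=0$, because the two operators have pointwise orthogonal values.

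We first compute the reduced gradient at $u$. Since $\cS(-h)y(t_{j+1})\in V$, the function $P\tilde y$ solves \eqref{eq:rom} for $w=u$. Since also $y(t_j)\in V$, equation \eqref{eq:split} gives $y_V(u)=y-\cR u$.

Next, let $a$ solve \eqref{eq:rom} for an arbitrary $w$ and zero initial value. On each interval we have $\frac{\mathrm d}{\mathrm dt}\tilde\lambda=-\tilde f$. Integration by parts, with $a(0)=0$ and $\lambda(T)=0$, yields
\[
 \langle f,\cG_Vw\rangle=\int_0^T\langle\tilde\lambda,P\cS(-\zeta)\cB w\rangle_H\dd t
 +\sum_{j=1}^{M-1}\big\langle\lambda(t_j),(P-I)\cS(h)a(t_j^-)\big\rangle_H .
\]
The sum vanishes because $\lambda(t_j)\in V$. Thus $\cG_V^*f=\cB^*\cS(\zeta)P\tilde\lambda$, while $\cG^*f=\cB^*\lambda$. Using $\cS(-h)\lambda(t_{j+1})\in V$, we obtain
\[
 (\cG^*f-\cG_V^*f)(t)=\cB^*\cS(\zeta(t))(I-P)\int_t^{t_{j+1}}\tilde f(\tau)\dd\tau=(\cR^*f)(t).
\]
Put $\cH:=\mu I+\cG^*\cG$. The gradient of $w\mapsto\mathcal J(y_V(w),w)$ at $u$ is then
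\begin{equation}\label{eq:grad}
 \mu u+\cG_V^*(f-\cR u)=\mu u+\cG^*f-\cR^*f=\cH(u-\bar u)-\cR^*f .
\end{equation}

We now compare the Hessians. The projection $P_F$ commutes with $\cS$ and with $P$, and $P_FP=P_F$. Hence $P_F\cG_V=P_F\cG$. The resets do not increase norms, so both $(I-P_F)\cG_V$ and $(I-P_F)\cG$ have norm at most $\sqrt\gamma$. The Hessian in the third step is therefore $\cH+\cK$, where
\[
 \cK:=\gamma I+\cG_V^*(I-P_F)\cG_V-\cG^*(I-P_F)\cG,\qquad0\le\cK\le2\gamma I .
\]
Together with \eqref{eq:grad}, this gives
\[
 u^{k+1}-\bar u=(\cH+\cK)^{-1}\big(\cK(u-\bar u)+\cR^*f\big).
\]
The operator $\hat\cK:=\cH^{-1/2}\cK\cH^{-1/2}$ is self-adjoint with spectrum in $[0,2\gamma/\mu]$, and
\[
 \cH^{1/2}(u^{k+1}-\bar u)=(I+\hat\cK)^{-1}\hat\cK\,\cH^{1/2}(u-\bar u)+(I+\hat\cK)^{-1}\cH^{-1/2}\cR^*f .
\]
Since $\mathcal E_k=\|\cH^{1/2}(u^k-\bar u)\|$, we conclude that $\mathcal E_{k+1}\le\varrho\,\mathcal E_k+\eta\|f\|/\sqrt\mu$. Now \eqref{eq:rec} follows from $\|f\|\le\|\bar y-\yd\|+\mathcal E_k$. The last claim follows from $\eta\le g_n$ and a geometric series.
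\end{proof}

\section{Results for the linear advection equation}\label{sec:adv}

Consider \eqref{eq:adv} on $H=L^2(\R/2\pi\Z)$, with $\cT(z)\phi=\cS(z)\phi=\phi(\cdot-z)$. Other periods and nonzero velocities reduce to this case by a change of variables. For an integer $s\ge1$, we say that the actuators have \emph{order $s$} if all distributional derivatives $\partial_x^sb_k$ are finite measures and at least one of them, say $\partial_x^sb_1$, has an atom. This includes piecewise smooth actuators whose lowest discontinuous derivative has order $s-1$. Such actuators have bounded variation, so Assumption~\ref{as} holds with $\theta=1/2$.

\subsection{The short-time Gramian}

\begin{lemma}\label{lem}
Let the actuators have order $s$. There are $c,C,h_0>0$ such that the following holds whenever $0<h\le T$ and $(0,h)$ is divided into cells of equal length $\delta$.
\begin{itemize}
\item[\textup{(i)}] If $f$ is orthogonal on each cell to the $U$-valued polynomials of degree less than $s$, then $\|\Phi_hf\|\le C\delta^s\|f\|$.
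\item[\textup{(ii)}] If $h\le h_0$ and the scalar function $f$ is constant on each cell, then $\|\Phi_h(fe_1)\|\ge c\,\delta^s\|f\|$.
\end{itemize}
Consequently, $\sigma_L(h)\asymp(h/L)^s$ for $0<h\le T$ and $L>ms$, and $g_n\asymp n^{-2s-1/2}$.
\end{lemma}

\begin{proof}
(i) Integrating $s$ times gives $f=\varphi^{(s)}$, where $\varphi\in H^s_0$ on each cell and $\|\varphi\|\le\delta^s\|f\|$. After integration by parts, $\Phi_hf$ is, up to sign, the sum of the convolutions of the measures $\partial_x^sb_k$ with the periodizations of $\varphi_k(-\,\cdot)$. Young's inequality gives the claim.

(ii) Let $h_0<\pi$. We have $\Phi_h(fe_1)=b_1*\check f$ with $\check f(x):=f(-x)$. Choose $\chi\in C_c^\infty(0,1)$ with integral one, and put $\varphi(x):=\check f(x)\chi(x/\delta\bmod1)$ on $(-h,0)$ and $\varphi:=0$ elsewhere. Then
\[
 \langle\check f,\varphi\rangle=\|f\|^2,\qquad\|\varphi\|=\|\chi\|\|f\|,\qquad\|\varphi^{(s)}\|=\delta^{-s}\|\chi^{(s)}\|\|f\| .
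\]
Let $x_0$ be an atom of $\nu:=\partial_x^sb_1$. Translates of $\check f$ and $\varphi$ overlap only if their offsets differ by at most $h$ on the circle. Therefore
\[
 \|b_1*\check f\|\,\|\varphi^{(s)}\|\ge\big|\langle\nu*\check f,\varphi(\cdot-x_0)\rangle\big|
 \ge\Big(|\nu(\{x_0\})|-\|\chi\|\,|\nu|\big(\{0<|x-x_0|\le h_0\}\big)\Big)\|f\|^2 .
\]
The bracket is positive if $h_0$ is small, which proves (ii).

With $N$ cells, the functions in (i) form a space of codimension $msN$, and those in (ii) form a space of dimension $N$. The min-max principle gives both bounds on $\sigma_L(h)$. For $h>h_0$, the lower bound follows by monotonicity.
\end{proof}

\subsection{Convergence orders}

For a prescribed path $z$, let $E_r[z]$ be defined like $E_{r,1}$, but with only this path allowed. Let $E^{\mathrm{fix}}_{r,K}$ be the infimum of the worst-case error when the modes and $\kappa$ are chosen before the control, while amplitudes and paths remain free.

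\begin{theorem}\label{thm:adv}
Consider \eqref{eq:adv} with actuators of order $s$. The following holds for all sufficiently large $r$, with constants independent of $r$ and $K$.
\begin{itemize}
\item[\textup{(a)}] For $1\le K\le r$,
\[
 c\,r^{-s-1/2}(r+K\log r)^{-s}\le E_{r,K}\le C\,r^{-2s-1/2},
\]
and one sawtooth frame attains the upper bound. In particular, $E_{r,K}\asymp r^{-2s-1/2}$ for $K\le r/\log r$.
\item[\textup{(b)}] $E_{r,r}\le C\,r^{-2s-1/2}(\log\log r/\log r)^s$.
\item[\textup{(c)}] $E_r[t]\asymp r^{-s-1/2}$. If $y_0=0$, then $E_r[0]\asymp E^{\mathrm{fix}}_{r,K}\asymp r^{-s}$ for $1\le K\le r/\log r$.
\item[\textup{(d)}] If $s\ge2$ and the $b_k$ are linearly independent, then $E^{\mathrm{opt}}_{r,K}\asymp r^{-2s-5/2}$ for each fixed $\mu>0$ and $2\le K\le r/\log r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem}. Suppose that
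\[
 E_{r,K}<\eps:=c_0\,r^{-s-1/2}(r+K\log r)^{-s}
\]
with $0<c_0\le1/e$. Then $\log(1/\eps)\le C\log(1/c_0)\log r$. We may thus apply \eqref{eq:lower} with $h=T/(Cr)$ and some $ms<L\le C\log(1/c_0)(r+K\log r)$. Lemma~\ref{lem} gives $c_0(\log(1/c_0))^s\ge c$. This fails for a sufficiently small $c_0$, independent of $r$ and $K$.

(b) Let $N$ be large, $M=N$, $h=T/N$ and $\delta=h/N$, and let $p\ge2$ be an integer. By \eqref{eq:split}, it suffices to approximate $\Phi_hf$ for every $f\in L^2(0,h;U)$ with error $C(\delta/p)^s\|f\|$, using $O(N)$ fixed modes that are shifted independently. Adding $\zeta(t)$ to all shifts and including the $N$ modes $y(t_j)$ then gives the total error $C\sqrt h\,(\delta/p)^s$.

All polynomials below have degree less than $s$. Let $X$ be the space of piecewise polynomials on $(0,\delta)$ with mesh size $\delta/p$ that are orthogonal to all polynomials. We identify $X$ isometrically with $\R^D$, where $D=ms(p-1)$. Decompose orthogonally
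\[
 f=f^0+\sum_{a=1}^Nf^a\big(\cdot-(a-1)\delta\big)+f^\perp,\qquad f^a\in X,
\]
where $f^0$ is piecewise polynomial with mesh size $\delta$, and $f^\perp$ is orthogonal to the piecewise polynomials with mesh size $\delta/p$. The term $\Phi_hf^0$ needs $msN$ modes. By Lemma~\ref{lem}(i), the term $\Phi_hf^\perp$ can be dropped.

Put $Q:=\lceil\sqrt D\,p^s\rceil$. For $f^a\ne0$, round $Qf^a/\|f^a\|$ to a nearest point $k^a\in\Z^D$. Then $0<|k^a|_\infty\le Q$, and $\|f^a\|k^a/Q$ approximates $f^a$ in $X$ with relative error at most $p^{-s}$. By Lemma~\ref{lem}(i), this replacement changes $\Phi_hf$ by at most $C(\delta/p)^s\|f\|$. It remains to represent
\begin{equation}\label{eq:quant}
 \sum_a\frac{\|f^a\|}Q\,\cS(-(a-1)\delta)\,\Phi_\delta k^a .
\end{equation}

Let $\mathcal Q:=\{1,\dots,2DQ\}^D$. For each $k\in\mathcal Q$ we provide $\lceil8N/\#\mathcal Q\rceil$ copies of the mode $\Phi_\delta k$, each with its own shift. We treat $a=1,\dots,N$ in turn and use two copies for each $a$. At least a fraction $(1-\frac1{2D})^D\ge\frac12$ of all $k\in\mathcal Q$ satisfy $k+k^a\in\mathcal Q$. Fewer than $2N$ copies have been used before, so fewer than $\#\mathcal Q/4$ points have no copy left. Hence there is $k$ such that copies of both $\Phi_\delta(k+k^a)$ and $\Phi_\delta k$ are available. With the shift $-(a-1)\delta$ and the amplitudes $\pm\|f^a\|/Q$, they produce the $a$th term of \eqref{eq:quant}. Unused copies get amplitude zero. Taking the first admissible choice in a fixed order makes everything measurable in $t$.

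We have provided at most $8N+\#\mathcal Q$ copies. Since $\#\mathcal Q\le e^{Cp\log p}$, this is at most $9N$ for $p=\lfloor c\log N/\log\log N\rfloor$. Choosing $N\asymp r$ proves (b).

(c) For the path $z=t$, use the space $\sum_j\cS(-t_j)(\Psi_{ms}+\R y(t_j))$. It has dimension at most $M(ms+1)$, and by \eqref{eq:split} the error is at most $\sqrt h\,\sigma_{ms+1}(h)\le CM^{-s-1/2}$. If $y_0=0$, then each $y(t)$ has the form $\cS(T)\Phi_Tf$ with $\|f\|\le1$. So $r$ fixed modes at rest give an error of at most $\sqrt T\sigma_{r+1}(T)\le Cr^{-s}$. The lower bound for $E^{\mathrm{fix}}_{r,K}$ follows as in (a), now with $h=T/3$ in Theorem~\ref{thm:lower}.

For the two remaining lower bounds let $\delta:=\min(h_0,T/2)/(2r)$ and
\[
 x_a:=\int_{(a-1)\delta}^{a\delta}\cS(-t)b_1\dd t=\cS(-(a-1)\delta)x_1,\qquad a=1,\dots,2r .
\]
By Lemma~\ref{lem}(ii), all singular values of the map $\R^{2r}\ni\alpha\mapsto\sum_a\alpha_ax_a$ are at least $c\delta^{s+1/2}$. The Eckart--Young theorem gives
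\begin{equation}\label{eq:EY}
 \sum_{a=1}^{2r}\dist(x_a,V)^2\ge c\,r\delta^{2s+1}\qquad\text{whenever }\dim V\le r .
\end{equation}
Let $0<\tau<\delta$. For the constant control $u=T^{-1/2}e_1$, the increment of $\cS(-t)y(t)$ between $\tau+(a-1)\delta$ and $\tau+a\delta$ is $T^{-1/2}\cS(-\tau)x_a$. By \eqref{eq:EY}, the squared errors at the times $\tau+a\delta$, $0\le a\le2r$, sum to at least $cr\delta^{2s+1}$. Integration over $\tau$ gives $E_r[t]^2\ge cr\delta^{2s+2}$.

For $y_0=0$ and $u=\delta^{-1/2}1_{(0,\delta)}e_1$, we have $y(\tau+a\delta)=\delta^{-1/2}\cS(\tau+2r\delta)x_{2r+1-a}$ for $1\le a\le2r$. Using \eqref{eq:EY} and integrating again gives $E_r[0]^2\ge cr\delta^{2s+1}$. Since $\delta\asymp1/r$, this proves (c).

(d) For $s\ge2$ we have $b_k\in\mathcal D(\cA)$. The resolvent $(I+\partial_x)^{-1}$ is convolution with a bounded function, and
\[
 \partial_x^{s+1}(I+\partial_x)^{-1}b_k=\partial_x^sb_k-(I+\partial_x)^{-1}\partial_x^sb_k .
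\]
The last term is a bounded function, so the actuators of $\tilde\cB$ have order $s+1$. We argue as in (a), using Theorem~\ref{thm:opt}.
\end{proof}

Part (b) shows that the factor multiplying $K$ in Theorem~\ref{thm:lower} cannot be replaced by a constant. For the advection equation, the refinement scheme reaches the accuracy $O(g_n)$ after a fixed number of iterations.

\begin{corollary}
Consider \eqref{eq:adv} with actuators of order $s$, and let $\mu>0$ and $\yd\in L^2(0,T;H)$. Run the refinement scheme from $u^0=0$ with $M=L=n$, where $F$ consists of the trigonometric polynomials of degree at most $n$. Then every reduced space has dimension at most $7n+1$, and
\[
 \|u^3-\bar u\|\le C\,n^{-2s-1/2}
\]
with $C$ independent of $n$.
\end{corollary}

\begin{proof}
The $j$th Fourier coefficient of $b_k$ is $O(|j|^{-s})$, so $\gamma\le Cn^{1-2s}$. Also $\eta\le g_n\le Cn^{-2s-1/2}$. By \eqref{eq:rec},
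\[
 \mathcal E_{k+1}\le Cn^{1-2s}\mathcal E_k+Cn^{-2s-1/2}.
\]
Three steps suffice because $3(2s-1)\ge2s+\frac12$.
\end{proof}

\section{Conclusion and outlook}\label{sec:end}

For periodic unitary groups, and for general unitary groups under polynomial bounds on paths and amplitudes, the short-time Gramian determines the worst-case number of transformed modes up to a logarithmic factor and a constant factor in the accuracy. For advection with actuators of finite order, the co-moving path does not have the best convergence order. A sawtooth path, which can be fixed before the control is known, attains the best order up to logarithms. Adapting the modes to the control is necessary for this gain.

These are worst-case statements about dimensions. Special controls or targets may need far fewer modes, the constant in Theorem~\ref{thm:lower} is large, and we have not measured run times. Our lower bound uses a common spectral representation of the transformations, so it does not cover the non-unitary groups admitted in \cite{BBS} or noncommuting families such as translations combined with dilations. It also remains open whether the factor $\log\log r$ in Theorem~\ref{thm:adv}(b) is needed.

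\end{document}
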